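# Distribution-free bias and variance of the semi-recursive multivariate kernel-type regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel regression estimator whose numerator and denominator are updated with two different stepsizes. We approximate it in mean square by a sum of independent variables, and thereby obtain the bias and the variance of the ratio itself. The design may be arbitrary, the nonnegative kernel may be unbounded, and the stepsizes and bandwidths need not vary regularly. We assume a finite second moment of the response, a diverging effective sample size, and two mild lower bounds concerning the denominator. The condition on the effective sample size is necessary for consistency when the probability of falling outside each kernel window is bounded below. For smooth designs and bounded kernels, we extend the main theorem of Slama, Slaoui and Fathallah and find a second bias term, which can dominate under undersmoothing. For bounded radially nonincreasing kernels, and under a negligibility condition on the weights, we obtain the exact asymptotic variance and asymptotic normality at almost every point of positive conditional variance, for any nondegenerate design. For stepsizes $1/n$, we also compute the variance for a family of kernels that are not square integrable.

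*2010 Mathematics Subject Classification.* 62G08, 62G20, 62L20.

*Key words and phrases.* Nonparametric regression; Stochastic approximation algorithm; Moments of a ratio; Singular design; Singular kernel.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $\mu$ be the law of $X$. Given a measurable function $\varphi$ and a point $x$, we wish to estimate
$$r_\varphi(x)=\mathbb E[\varphi(Y)\mid X=x].$$
Choose a kernel $\mathbf K\ge0$, bandwidths $h_n>0$ and stepsizes $(\beta_n)$, $(\gamma_n)$, and put $W_n=h_n^{-d}\mathbf K((x-X_n)/h_n)$. Starting from zero, compute
$$a_{\varphi_n}(x)=(1-\beta_n)a_{\varphi_{n-1}}(x)+\beta_n\varphi(Y_n)W_n,\qquad f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nW_n.$$
The semi-recursive estimator is
$$r_{\varphi_n}(x)=a_{\varphi_n}(x)/f_n(x),\tag{1}$$
with the value $0$ when $f_n(x)=0$.

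The algorithm for $f_n$ is due to Mokkadem *et al.* (2009) [12]. The ratio (1) was studied by Slaoui (2016) [15] and, for general $d$ and $\varphi$, by Slama *et al.* (2022) [14]. Theorem 3.1 of [14] gives its bias and variance for a twice differentiable design density, a bounded continuous kernel, conditional moments of every order, and regularly varying stepsizes and bandwidths. Its proof computes the moments of the linearization $(a_{\varphi_n}-r_\varphi f_n)/f$, where $f$ is the design density. It does not control the event on which $f_n(x)$ is small.

When the numerator and denominator carry the same weights, the ratio is a convex combination of the responses, and this event is easier to handle. Collomb (1977) [3] expanded the moments of the Nadaraya–Watson estimator. Doukhan and Lang (2009) [6] proved $L^p$ bounds for such ratios under moments of order greater than $p$. Amiri *et al.* (2014) [1] obtained exact constants for a recursive family with bounded kernels and regular small ball probabilities. With two stepsizes, convexity is lost: the two weights given to one observation may differ by a factor larger than any power of $n$.

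Other works relax the assumptions on the design or on the kernel, in the non-recursive case. Schafgans and Zinde-Walsh (2026) [13] proved asymptotic normality for singular designs. Belkin *et al.* (2019) [2] obtained rates for singular kernels that are square integrable. Mitra and Sire [11] found the exact variance for the kernel $|z|^{-d}$ of Devroye *et al.* (1998) [5].

Our aim is one bias and variance theorem for (1) that allows all these features at once. We replace the usual linearization by a sum in which the weights are saturated by the map $w\mapsto w/(\kappa+w)$, where $\kappa$ is deterministic. Weights of this form occur in the work of Hájek (1964) [9] on rejective sampling, and as limits of expected weights in [11]. The use of Laplace transforms for moments of ratios is also classical; see Fuchs *et al.* (2002) [7]. Two steps appear to be new:

1. an exact identity that bounds the remainder using only second moments of the responses (Lemma 6.1);
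2. a proof that, because of the recursion, concentration of the denominator implies polynomial lower tail bounds of every order (Lemma 6.2).

## 2. Assumptions and notations

The point $x$ is usually omitted, and we write $r_n=r_{\varphi_n}(x)$, $r=r_\varphi$, $\sigma^2=r_{\varphi^2}-r_\varphi^2$ and $R(\mathbf K)=\int\mathbf K^2$. Set
$$Q_n=\prod_{j=2}^n(1-\beta_j),\quad \Pi_n=\prod_{j=2}^n(1-\gamma_j),\quad u_{n,k}=\beta_k\frac{Q_n}{Q_k},\quad v_{n,k}=\gamma_k\frac{\Pi_n}{\Pi_k},\quad\theta_{n,k}=\frac{u_{n,k}}{v_{n,k}}.$$
Sums over $k$ run from $1$ to $n$. Thus $a_{\varphi_n}=\sum_ku_{n,k}W_k\varphi(Y_k)$ and $f_n=\sum_kv_{n,k}W_k$.

As soon as $\sum_k\mathbb P(W_k>0)>1$, monotonicity and continuity give a unique $\kappa_n>0$ such that
$$\sum_k\mathbb E[\omega_{n,k}]=1,\qquad\text{where }\ \omega_{n,k}=\frac{v_{n,k}W_k}{\kappa_n+v_{n,k}W_k}.\tag{2}$$
We then define
$$\delta_n=\sum_k\mathbb E[\omega_{n,k}^2],\qquad\rho_n=\sum_k\theta_{n,k}\mathbb E[\omega_{n,k}\varphi(Y_k)],\qquad\zeta_{n,k}=\omega_{n,k}\big(\theta_{n,k}\varphi(Y_k)-\rho_n\big),$$
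$$s_n^2=\sum_k\mathbb E[\zeta_{n,k}^2],\qquad\tau_n^2=\sum_kVar[\zeta_{n,k}].$$
Each expectation involves a single observation. The number $1/\delta_n$ is the effective sample size.

**Assumptions.** The general theorem uses the following.

- $(A_1)$ $\mathbb E[\varphi(Y)^2]<\infty$ and $\mathbf K:\mathbb R^d\to[0,\infty)$ is measurable. Moreover $\beta_1,\gamma_1\in(0,1]$, and $\beta_n,\gamma_n\in(0,1)$ for $n\ge2$.
- $(A_2)$ $\kappa_n$ is defined for large $n$, and $\delta_n\to0$.
- $(A_3)$ $\liminf n\gamma_n>0$ and $\liminf\kappa_n>0$.

The last condition plays the role of $f(x)>0$. Some of the explicit formulas use the following.

- $(A_4)$ $\mathbf K$ is bounded, $\int\mathbf K=1$, $h_n\to0$, $\gamma_nh_n^{-d}\to0$, $\liminf n\gamma_n>0$ and $\sum_{n\ge1}\beta_n=\infty$.
- $(A_5)$ $\int z\mathbf K(z)dz=0$ and $\int|z|^2\mathbf K(z)dz<\infty$. The law $\mu$ has a bounded density $f$ with $f(x)>0$. The function $r_{\varphi^2}f$ is bounded, and continuous at $x$. The functions $f$ and $a_\varphi=r_\varphi f$ are twice differentiable at $x$.

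**Definition 2.1.** A positive sequence $(y_n)$ belongs to $\mathcal{GS}(y^*)$ if $n(1-y_{n-1}/y_n)\to y^*$.

## 3. Main results of $r_{\varphi_n}$

**Theorem 3.1.** *(Bias and variance of $r_{\varphi_n}$) Assume $(A_1)$ and $(A_2)$. For all large $n$,*
$$\Big\|r_n-\rho_n-\sum_k\zeta_{n,k}\Big\|_2\le8\sqrt{\delta_n}\,s_n+\varepsilon_n,\tag{3}$$
$$\Big|\mathbb E[r_n]-\rho_n-\sum_k\mathbb E[\omega_{n,k}]\,\mathbb E[\zeta_{n,k}]\Big|\le20\,\delta_ns_n+\varepsilon_n,\tag{4}$$
$$\Big|\sqrt{Var[r_n]}-\tau_n\Big|\le8\sqrt{\delta_n}\,s_n+\varepsilon_n,\tag{5}$$
*where $\varepsilon_n^2=O\big((\Pi_n/\kappa_n)^q\sum_k\theta_{n,k}^2\big)$ for every $q>0$. If $(A_3)$ also holds, then $\varepsilon_n=O(n^{-q})$ for every $q>0$.*

If $\pi_0=\inf_k\mathbb P(W_k=0)>0$, the Cauchy–Schwarz inequality gives $\tau_n^2\ge\pi_0s_n^2$. Apart from $\varepsilon_n$, the relative error in (5) is then $O(\sqrt{\delta_n})$. In this case, $(A_2)$ is no more than consistency requires.

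**Proposition 3.1.** *(Necessity of $(A_2)$) Assume $(A_1)$ and $\inf_k\mathbb P(W_k=0)>0$. Suppose that $r_n\to1$ in probability when $\varphi(Y)\sim\mathcal N(1,1)$ is independent of $X$. Then $(A_2)$ holds.*

**Remark 3.1.** Some restriction such as $(A_3)$ is needed to make $\varepsilon_n$ small. Take $\varphi=1$, a uniform kernel, $X$ uniform on a large cube centred at $x$, $\beta_n=1/n$, and $h_n=n^{-a}$ with $0<ad<1$. The event $\{W_1=\dots=W_{n-1}=0<W_n\}$ has a probability $p_n>0$, and on it $r_n=\beta_n/\gamma_n$. Put $\gamma_n=p_n/n^2$ when $n$ is a power of $2$, and $\gamma_n=1/n$ otherwise. Then $\mathbb E[r_n^2]$ is unbounded. Yet the computations in the proof of Theorem 3.2 still give $\kappa_n\to f(x)$, $\rho_n\to1$ and $\delta_n,s_n\to0$.

### 3.1. Bias and variance for a smooth design

Write $\Lambda g=\frac12\sum_{i,j}g^{(2)}_{ij}(x)\int z_iz_j\mathbf K(z)dz$, and
$$A_n=\sum_ku_{n,k}h_k^2,\quad B_n=\sum_kv_{n,k}h_k^2,\quad U_n=\sum_k\frac{u_{n,k}^2}{h_k^d},\quad V_n=\sum_k\frac{v_{n,k}^2}{h_k^d},\quad C_n=\sum_k\frac{u_{n,k}v_{n,k}}{h_k^d}.$$
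The next result requires neither monotonicity nor regular variation of the three sequences.

**Theorem 3.2.** *Under $(A_1)$, $(A_4)$ and $(A_5)$,*
$$\begin{aligned}\mathbb E[r_n]-r={}&\frac{A_n\Lambda a_\varphi-B_n\,r\Lambda f}{f}+\frac{R(\mathbf K)\,r}{f}(V_n-C_n)\\&+o(A_n+B_n+V_n+C_n)+O\big(V_n\sqrt{U_n}+Q_n+\Pi_n\big),\end{aligned}\tag{6}$$
$$Var[r_n]=\frac{R(\mathbf K)}{f}\sum_k\frac{\sigma^2u_{n,k}^2+r^2(u_{n,k}-v_{n,k})^2}{h_k^d}+o(U_n+V_n)+O(Q_n^2+\Pi_n^2).\tag{7}$$

**Corollary 3.1.** *Assume $(A_1)$ and $(A_5)$, with $\mathbf K$ a bounded probability density. Let $(\beta_n)\in\mathcal{GS}(-\beta)$, $(\gamma_n)\in\mathcal{GS}(-\alpha)$ and $(h_n)\in\mathcal{GS}(-a)$, where $\alpha,\beta\le1$ and $0<ad<\min(\alpha,\beta)$. Suppose that $n\beta_n$ and $n\gamma_n$ have limits $1/\xi_\beta$ and $1/\xi_\alpha$ in $(\max\{2a,(1-ad)/2\},\infty]$. With $\ell_n=(1-ad)/n$,*
$$\begin{aligned}\mathbb E[r_n]-r={}&\frac{h_n^2}{f}\left(\frac{\Lambda a_\varphi}{1-2a\xi_\beta}-\frac{r\Lambda f}{1-2a\xi_\alpha}\right)\\&+\frac{\gamma_n}{h_n^d}\,\frac{R(\mathbf K)\,r}{f}\,\frac{(\gamma_n-\beta_n)(\gamma_n-\ell_n)}{(2\gamma_n-\ell_n)(\beta_n+\gamma_n-\ell_n)}+o\Big(h_n^2+\frac{\gamma_n}{h_n^d}\Big),\end{aligned}\tag{8}$$
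$$Var[r_n]=\frac{R(\mathbf K)}{fh_n^d}\left[\frac{r_{\varphi^2}\,\beta_n^2}{2\beta_n-\ell_n}-\frac{2r^2\beta_n\gamma_n}{\beta_n+\gamma_n-\ell_n}+\frac{r^2\gamma_n^2}{2\gamma_n-\ell_n}\right]+o\Big(\frac{\beta_n+\gamma_n}{h_n^d}\Big).\tag{9}$$

**Remark 3.2.** We compare these formulas with Theorem 3.1 of [14].

1. That theorem gives the leading bias term only for $a\le\min(\alpha,\beta)/(d+4)$, and the leading variance term only for $a\ge\min(\alpha,\beta)/(d+4)$. Formulas (8) and (9) hold on both sides of this threshold, and also for stepsize exponents at most $1/2$. The first term of (8) agrees with [14] when the mixed second moments of $\mathbf K$ vanish.
2. The second term of (8) cannot be seen from the usual linearization. If its coefficient has a nonzero limit, it is the leading bias term for $a>\alpha/(d+2)$.
3. The restriction on $ad$ is absent from [14], but it cannot simply be omitted. For $\beta_n=\gamma_n$, $ad>\alpha$, bounded $\varphi$ and $\sigma^2(x)>0$, the variance stated there tends to infinity, whereas $|r_n|\le\sup|\varphi|$.

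### 3.2. Weak pointwise convergence rate for an arbitrary design

Here $\mu$ may have atoms or a singular continuous part, and no continuity is assumed. We require
$$\max_{k\le n}u_{n,k}^2h_k^{-2d}=o(U_n),\qquad\max_{k\le n}v_{n,k}^2h_k^{-2d}=o(V_n).\tag{10}$$

**Theorem 3.3.** *Assume $(A_1)$, $(A_4)$ and (10). Let $\mathbf K(z)$ be a nonincreasing function of $|z|$, and suppose that $X$ is not almost surely constant. For $\mu$-almost every $x$ such that $\sigma^2(x)>0$,*
$$Var[r_n]\sim\frac1{(\mathbb E[f_n])^2}\sum_k\mathbb E[W_k^2]\Big(\sigma^2u_{n,k}^2+\big(1-\mu(\{x\})\big)(ru_{n,k}-\rho_nv_{n,k})^2\Big).\tag{11}$$
*At these points, $\mathbb E[r_n]-\rho_n=o(\sqrt{Var[r_n]})$ and*
$$\frac{r_n-\mathbb E[r_n]}{\sqrt{Var[r_n]}}\xrightarrow[n\to+\infty]{\mathcal D}\mathcal N(0,1).$$
*Condition (10) is satisfied by the sequences of Corollary 3.1.*

### 3.3. Kernels that are not square integrable

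When $R(\mathbf K)=\infty$, formula (7) is meaningless, but Theorem 3.1 still applies. Let $c_d$ be the volume of the unit ball.

**Theorem 3.4.** *Let $\mathbf K(z)=|z|^{-d/p}\mathbf 1_{\{0<|z|\le1\}}$ with $1\le p\le2$. Take $\beta_n=\gamma_n=1/n$ and $h_n=n^{-a}$ with $0<ad<1$. Assume that $\mathbb E[\varphi(Y)^2]<\infty$, that $X$ has a density $f$, and that $f$ and $r_{\varphi^2}f$ are bounded. Assume also that $f,r,\sigma^2$ are continuous at $x$, with $f(x)\sigma^2(x)>0$. Put $\nu_n=c_df(x)nh_n^d$. Then $\mathbb E[r_n]\to r(x)$ and*
$$\frac{Var[r_n]}{\sigma^2(x)}\sim\begin{cases}\dfrac{\ln\nu_n}{2(1+ad)\nu_n}&\text{if }p=2,\\[3mm]\dfrac{\Gamma(1+p)\Gamma(2-p)(1-1/p)^p}{1+ad(p-1)}\,\nu_n^{1-p}&\text{if }1<p<2,\\[3mm]\dfrac1{\ln\nu_n}&\text{if }p=1.\end{cases}\tag{12}$$

The case $p=1$ is the recursive counterpart of the formula in [11]. The factor $\Gamma(1+p)\Gamma(2-p)$ is familiar from identically distributed heavy-tailed weights [7, 10].

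## 4. Main results of $\widetilde r_{\varphi_n}$

For the Nadaraya–Watson estimator $\widetilde r_{\varphi_n}$, define the quantities of Section 2 with $u_{n,k}=v_{n,k}=1/n$ and with every $h_k$ replaced by $h_n$. For this estimator, and for (1) with equal stepsizes, there is a finite-sample statement.

**Proposition 4.1.** *Assume $(A_1)$. Let $r_n$ be either $\widetilde r_{\varphi_n}(x)$ or the estimator (1) with $(\beta_k)=(\gamma_k)$. Suppose that $\sigma^2\ge\sigma_0^2\ge0$ and $r_{\varphi^2}\le\sigma_1^2$, $\mu$-almost everywhere. Whenever $\kappa_n$ is defined,*
$$\Big\|r_n-\rho_n-\sum_k\zeta_{n,k}\Big\|_2\le7\sqrt{\delta_n}\,s_n+13\sigma_1e^{-1/(48\delta_n)},$$
*and, with an absolute constant $C$,*
$$\sigma_0^2\delta_n/16\le Var[r_n]\le C\sigma_1^2\delta_n.$$

In this setting, if $\sigma_0>0$, the variance tends to zero if and only if $\delta_n\to0$, for every nonnegative kernel and every design.

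## 5. Conclusion

Under $(A_1)$–$(A_3)$, the bias and the variance of the two-stepsize estimator reduce to expectations of functions of one observation, once the scalar equation (2) is solved. This justifies and extends the formulas of [14] for the ratio itself. It also yields a second bias term, and exact asymptotic variances for designs without a density and for kernels outside $L^2$. All our statements are pointwise and concern independent observations. We have not addressed the law of the iterated logarithm.

## 6. Proofs

The letters $C,c$ denote positive constants that do not depend on $n$ and may change from line to line.

We begin with a general ratio. Let $(\chi_k,Z_k)$, $k\le n$, be independent pairs with $\chi_k\ge0$ and $\mathbb E[Z_k^2]<\infty$. Put $\omega_k=\chi_k/(1+\chi_k)$ and $m_k=\mathbb E[\omega_k]$, and suppose that $\sum_km_k=1$. Define
$$\delta=\sum_k\mathbb E[\omega_k^2],\quad\rho=\sum_k\mathbb E[\omega_kZ_k],\quad\zeta_k=\omega_k(Z_k-\rho),\quad b_k=\mathbb E[\zeta_k],\quad s^2=\sum_k\mathbb E[\zeta_k^2],$$
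$$S=\sum_k\chi_k,\quad T=\sum_k\omega_k,\quad L=\sum_k\zeta_k,\quad w_k=\frac{\chi_k}S,\quad\widehat\rho=\sum_kw_kZ_k,\quad\Delta=\widehat\rho-\rho-L,$$
with $w_k=0$ if $S=0$. Note that $\sum_kb_k=0$. A subscript $-k$ means that the $k$th summand is removed. Finally, set
$$G=\{S>1/2\},\qquad H=L^2+\sum_k\zeta_k^2,\qquad\Psi(t)=\sum_k\mathbb E[1-e^{-t\chi_k}].$$

**Lemma 6.1.** *We have*
$$\|\Delta\mathbf 1_G\|_2\le7\sqrt\delta\,s,\qquad\Big|\mathbb E[\Delta\mathbf 1_G]-\sum_km_kb_k\Big|\le18\,\delta s,\tag{13}$$
$$\mathbb E[He^{-tS}]\le30s^2e^{-3\Psi(t)/4}\quad(t\ge0),\tag{14}$$
$$\mathbb P(G^c)\le e^{-1/(8\delta)},\qquad\mathbb E[H\mathbf 1_{G^c}]\le30s^2e^{-1/(24\delta)}.\tag{15}$$
*Moreover, $\Delta^2\le2H/S^2$ on $\{0<S\le1/2\}$.*

*Proof.* **An identity.** On $\{S>0\}$,
$$w_k=\frac{\omega_k(1+\chi_k)}S=\omega_k+\omega_k\frac{1-S_{-k}}S.$$
Multiplying by $Z_k-\rho$ and summing gives
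$$\Delta=\frac1S\sum_k\zeta_k(1-S_{-k})=L\Big(\frac1S-1\Big)+\sum_kw_k\zeta_k.$$
The second expression proves the last assertion of the lemma, since $\sum_kw_k^2\le1$. In the first expression, substitute $\chi_j=\omega_j+\chi_j\omega_j$ and exchange the sums. We obtain
$$\Delta=\frac MS-N,\qquad M=\sum_k\zeta_k(1-T_{-k}),\qquad N=\sum_jw_j\omega_jL_{-j}.\tag{16}$$

**Second moment on $G$.** With bars denoting centred variables, the relations $\sum m_k=1$ and $\sum b_k=0$ give
$$M=\sum_km_kb_k+\sum_k(m_k\bar\zeta_k+b_k\bar\omega_k)-\sum_{j\ne k}\bar\zeta_k\bar\omega_j.$$
The three parts are orthogonal. The second moments of the first two are at most $\delta s^2$ and $4\delta s^2$. That of the third is
$$\sum_{j\ne k}\Big(\mathbb E[\bar\zeta_k^2]\,\mathbb E[\bar\omega_j^2]+\mathbb E[\bar\zeta_k\bar\omega_k]\,\mathbb E[\bar\zeta_j\bar\omega_j]\Big)\le2\delta s^2.$$
Hence $\mathbb E[M]=\sum m_kb_k$ and $\|M\|_2\le3\sqrt\delta\,s$.

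Next, $N^2\le\sum_j\omega_j^2L_{-j}^2$. The variable $L_{-j}$ is independent of $\omega_j$, and
$$\mathbb E[L_{-j}^2]=\sum_{k\ne j}Var[\zeta_k]+b_j^2\le s^2.$$
Thus $\|N\|_2\le\sqrt\delta\,s$, and (16) yields the first bound in (13).

**Mean on $G$.** By (16),
$$\mathbb E[\Delta\mathbf 1_G]-\mathbb E[M]=-\mathbb E[M\mathbf 1_{G^c}]+\mathbb E[M(S^{-1}-1)\mathbf 1_G]-\mathbb E[N\mathbf 1_G].$$
Since $S\ge T$, $\mathbb E[T]=1$ and $Var[T]\le\delta$, we have $\mathbb P(G^c)\le4\delta$. The first term is therefore at most $6\delta s$ in absolute value. From $S^{-1}-1=(1-T)/S-\sum w_j\omega_j$ we get $\|(S^{-1}-1)\mathbf 1_G\|_2\le3\sqrt\delta$, so the second is at most $9\delta s$. On $G$, $w_j=\omega_j(S^{-1}+w_j)\le3\omega_j$, so the third is at most $3\sum\mathbb E[\omega_j^2]\,\mathbb E|L_{-j}|\le3\delta s$. This completes (13).

**Small denominators.** Let $g_k=e^{-t\chi_k}$ and $p_k=1-\mathbb E[g_k]$. A product of the numbers $\mathbb E[g_j]$ with at most two factors omitted is at most $e^{2-\Psi(t)}$. Also,
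$$|\mathbb E[\bar\zeta_kg_k]|=|\mathbb E[\bar\zeta_k(1-g_k)]|\le\|\zeta_k\|_2\sqrt{p_k}.$$
Expanding $L^2=(\sum\bar\zeta_k)^2$ and using independence, we find
$$\mathbb E[He^{-tS}]\le e^{2-\Psi(t)}\Big(2s^2+\Big(\sum_k\|\zeta_k\|_2\sqrt{p_k}\Big)^2\Big)\le s^2(2+\Psi(t))e^{2-\Psi(t)}.$$
As $2+\Psi\le4e^{\Psi/4}$ and $4e^2<30$, (14) follows.

Finally, $\chi_k\ge\omega_k$ gives $\Psi(t)\ge t-t^2\delta/2$. The two bounds in (15) follow from $\mathbf 1_{G^c}\le e^{t/2-tS}$, with $t=1/\delta$ and $t=1/(3\delta)$ respectively. $\square$

From now on, we take $\chi_k=v_{n,k}W_k/\kappa_n$ and $Z_k=\theta_{n,k}\varphi(Y_k)$, so that $\widehat\rho=r_n$. We write $\Psi_n$ for $\Psi$ and put $\lambda_n=\kappa_n/\Pi_n$.

**Lemma 6.2.** *Under $(A_1)$ and $(A_2)$, $\lambda_n\to\infty$. For every $q>0$, there is $C_q$ such that, for all large $n$,*
$$e^{-\Psi_n(t)}\le C_qt^{-q}\qquad(1\le t\le\lambda_n).$$

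*Proof.* The variables $\eta_k=\gamma_k\Pi_k^{-1}W_k$ do not depend on $n$, and
$$\chi_k=\eta_k/\lambda_n,\qquad\omega_{n,k}=\eta_k/(\lambda_n+\eta_k).$$
By (2), $(\lambda_n)$ is nondecreasing. If it were bounded, any fixed $k$ with $\mathbb P(W_k>0)>0$ would keep $\delta_n$ away from zero. Hence $\lambda_n\to\infty$.

For $0<c\le1$ and $y\ge0$,
$$\frac{cy}{1+cy}-\frac{cy}{1+y}=\frac{c(1-c)y^2}{(1+cy)(1+y)}\le\Big(\frac y{1+y}\Big)^2.$$
For $k\le l<m$, this gives $\omega_{m,k}\le(\lambda_l/\lambda_m)\omega_{l,k}+\omega_{l,k}^2$. Using (2) at the times $l$ and $m$, we deduce
$$\sum_{l<k\le m}\mathbb E[\omega_{m,k}]\ge1-\frac{\lambda_l}{\lambda_m}-\delta_l.\tag{17}$$

Fix $0<\epsilon\le1/16$, and choose $n_0$ such that $\delta_m\le\epsilon$ for $m\ge n_0$. Since $\mathbb E[\omega_{m,m}]\le\sqrt\epsilon$, inequality (17) with $l=m-1$ shows that $\lambda_m\le2\lambda_{m-1}$ for $m>n_0$.

Let $n_i$ be the first $m>n_{i-1}$ with $\lambda_m\ge4\lambda_{n_{i-1}}$. Then $\lambda_{n_i}\le8\lambda_{n_{i-1}}$. By (17), the numbers $\mathbb E[\omega_{n_i,k}]$, $n_{i-1}<k\le n_i$, add up to at least $1/2$.

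Suppose that $n_i\le n$ and $\lambda_n/\lambda_{n_i}\le2\epsilon t$. Then $t\eta_k/\lambda_n\ge\omega_{n_i,k}/(2\epsilon)$ in this block. By $1-e^{-y}\ge y-y^2/2$, the block contributes to $\Psi_n(t)$ at least
$$\frac1{4\epsilon}-\frac{\delta_{n_i}}{8\epsilon^2}\ge\frac1{8\epsilon}.$$

It remains to count these blocks. Let $I$ be the last index with $n_I\le n$. Since $\lambda_n/\lambda_{n_i}\le4\cdot8^{I-i}$, there are at least $\min\{I,\log_8(\epsilon t/2)\}$ of them. Moreover, $t\le\lambda_n\le4\cdot8^I\lambda_{n_0}$. Therefore
$$\Psi_n(t)\ge\frac{\log_8t-C(\epsilon)}{8\epsilon},$$
and it suffices to take $\epsilon$ small. $\square$

*Proof. (Theorem 3.1)* For large $n$, split $G^c$ into
$$G_1=\{1/\lambda_n<S\le1/2\},\qquad G_0=\{S\le1/\lambda_n\}.$$
By (14) and Lemma 6.2 with $q=8$, we have $\mathbb E[H\mathbf 1_{\{S\le1/t\}}]\le Cs_n^2t^{-6}$ for $1\le t\le\lambda_n$. Summing over the events $\{2^{-i-1}<S\le2^{-i}\}$ with $2\le2^i\le\lambda_n$ gives $\mathbb E[HS^{-4}\mathbf 1_{G_1}]\le Cs_n^2$. Lemma 6.1 and the Cauchy–Schwarz inequality now yield
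$$\mathbb E[\Delta^2\mathbf 1_{G_1}]\le2\,\mathbb E[H\mathbf 1_{G^c}]^{1/2}\,\mathbb E[HS^{-4}\mathbf 1_{G_1}]^{1/2}\le Cs_n^2e^{-1/(48\delta_n)}.$$

On $G_0$, use $\Delta^2\le3(r_n^2+\rho_n^2+L^2)$. The term $L^2$ is controlled by (15). Define
$$\varepsilon_n^2=3\,\mathbb E[(r_n^2+\rho_n^2)\mathbf 1_{G_0}].$$
Since $\delta_n\to0$, we obtain, for large $n$,
$$\|\Delta\mathbf 1_{G^c}\|_2\le\sqrt{\delta_n}\,s_n+\varepsilon_n,\qquad|\mathbb E[\Delta\mathbf 1_{G^c}]|\le2\sqrt{\delta_n}\,\|\Delta\mathbf 1_{G^c}\|_2.$$
Together with (13), these bounds prove (3) and (4). Inequality (5) follows from (3) by the triangle inequality for standard deviations.

We now bound $\varepsilon_n$. We have $r_n^2\le\sum Z_k^2$ and $\rho_n^2\le\sum\mathbb E[Z_k^2]$. The event $\{S_{-k}\le1/\lambda_n\}$ contains $G_0$, is independent of $Z_k$, and has probability at most $e\,\mathbb E[e^{-\lambda_nS_{-k}}]\le e^{2-\Psi_n(\lambda_n)}$. Lemma 6.2 therefore gives
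$$\varepsilon_n^2=O\Big(\lambda_n^{-q}\sum_k\theta_{n,k}^2\Big)\quad\text{for every }q.$$
Under $(A_3)$, we have $\lambda_n\ge c/\Pi_n$, $\theta_{n,k}\le1/(\gamma_k\Pi_n)\le Cn/\Pi_n$ and $\Pi_n\le Cn^{-c}$. Hence $\varepsilon_n^2=O(n^3\Pi_n^{q-2})$ for every $q$, which proves the last assertion. $\square$

*Proof. (Proposition 3.1)* Consistency forces $\prod_{k\le n}\mathbb P(W_k=0)\to0$. Each factor is at least $\pi_0>0$, so $\sum_{k\ge1}\mathbb P(W_k>0)=\infty$, and $\kappa_n$ is eventually defined.

Given the design, $r_n$ is normal with mean $F=\sum\theta_{n,k}w_k$ and variance $\sum\theta_{n,k}^2w_k^2$. Consistency thus implies $\max_k\theta_{n,k}w_k\to0$ and $F\to1$ in probability.

We use the elementary inequalities
$$\frac1{1+S_{-k}}\ge\prod_{j\ne k}(1-\omega_j),\qquad w_k\ge\frac{\omega_k}{1+S_{-k}}.\tag{18}$$
Since $1-m_j\ge\pi_0$, we have $\prod_j(1-m_j)\ge e^{-1/\pi_0}=:2c_0$. The first inequality then gives $\mathbb P(S_{-k}\le1/c_0)\ge c_0$.

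Suppose that $\delta_n\ge2\eta>0$ along a subsequence. The independent events $E_k=\{\omega_k>\eta\}$ then satisfy $\eta\le\sum\mathbb P(E_k)\le1/\eta$. Put $\epsilon=\eta c_0/8$, and let $F^{(k)}$ be the value of $F$ when $W_k$ is replaced by $0$. Uniformly in $k$,
$$\mathbb P(F^{(k)}>1+\epsilon)\le\mathbb P(F>1+\epsilon)/\pi_0\to0.$$
So $E_k'=\{S_{-k}\le1/c_0,\ F^{(k)}\le1+\epsilon\}$ has probability at least $c_0/2$ for large $n$. It is independent of $E_k$.

On $E_k\cap E_k'$, (18) gives $w_k\ge4\epsilon$. As $F=\theta_{n,k}w_k+(1-w_k)F^{(k)}$, this intersection is contained in
$$\mathcal B=\{F<1-\epsilon\}\cup\{\max_j\theta_{n,j}w_j>\epsilon\}.$$
Consequently,
$$\frac{\eta c_0}2\le\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_k\mathbf 1_{E_k}\Big]\le(\eta^{-1}+\eta^{-2})^{1/2}\,\mathbb P(\mathcal B)^{1/2}\to0,$$
a contradiction. $\square$

The next lemma identifies $\kappa_n$ for bounded kernels.

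**Lemma 6.3.** *Assume $(A_1)$, $(A_4)$ and $\liminf\mathbb E[W_k]>0$. Then $(A_2)$ and $(A_3)$ hold, $\kappa_n\sim\mathbb E[f_n]$, and*
$$\omega_{n,k}=(1+o(1))\,v_{n,k}W_k/\mathbb E[f_n],$$
*uniformly in $k\le n$ and in the sample.*

*Proof.* We have $\Pi_n\to0$ and $\sum_kv_{n,k}=1-(1-\gamma_1)\Pi_n$. Toeplitz's lemma gives $\liminf\mathbb E[f_n]>0$. Since $v_{n,k}\le\gamma_k$, and $v_{n,k}\to0$ for fixed $k$,
$$v_{n,k}W_k\le\iota_n:=\|\mathbf K\|_\infty\max_{j\le n}v_{n,j}h_j^{-d}\to0.$$
Thus $\sum_k\mathbb P(W_k>0)\ge\mathbb E[f_n]/\iota_n>1$ for large $n$, and (2) implies $\mathbb E[f_n]-\iota_n\le\kappa_n\le\mathbb E[f_n]$. Finally, $\delta_n\le\iota_n/\kappa_n$. All the assertions follow. $\square$

*Proof. (Theorem 3.2)* Let $o_k$ denote any sequence tending to zero as $k\to\infty$. The functions $f$ and $a_\varphi$ are bounded, so their second order Taylor remainders at $x$ are bounded by $C|z|^2$ for every increment $z$. Dominated convergence gives
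$$\mathbb E[W_k]=f+h_k^2(\Lambda f+o_k),\qquad\mathbb E[W_k\varphi(Y_k)]=a_\varphi+h_k^2(\Lambda a_\varphi+o_k),$$
$$h_k^d\,\mathbb E[W_k^2\varphi(Y_k)^i]=R(\mathbf K)f\,\mathbb E[\varphi(Y)^i\mid X=x]+o_k\qquad(i=0,1,2).\tag{19}$$
Also, $\mathbb E[W_k|\varphi(Y_k)|]$ and $h_k^d\,\mathbb E[W_k^2|\varphi(Y_k)|]$ are bounded. Lemma 6.3 applies, $\kappa_n\to f$, and $A_n,B_n,C_n,V_n\to0$.

The sequence $A_n/Q_n$ consists of the partial sums of a positive series. Whether this series converges or diverges,
$$\sum_ku_{n,k}h_k^2o_k=o(A_n)+O(Q_n).$$
The same rule holds for $B_n,U_n,V_n,C_n$, with $\Pi_n,Q_n^2,\Pi_n^2,Q_n\Pi_n$ respectively in place of $Q_n$. We use it below without further mention.

**Bias of $r_{\varphi_n}$.** From (2) and $\kappa_n\omega_{n,k}=v_{n,k}W_k(1-\omega_{n,k})$,
$$\rho_n-r=\frac{\mathbb E[a_{\varphi_n}]-r\,\mathbb E[f_n]}{\kappa_n}-\frac1{\kappa_n}\sum_k\mathbb E\big[\omega_{n,k}W_k(u_{n,k}\varphi(Y_k)-rv_{n,k})\big].$$
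The first term equals
$$(A_n\Lambda a_\varphi-B_nr\Lambda f)/f+o(A_n+B_n)+O(Q_n+\Pi_n).$$
By Lemma 6.3 and (19), the second term, with its sign, equals
$$R(\mathbf K)r(V_n-C_n)/f+o(V_n+C_n)+O(\Pi_n).$$
In particular, $\rho_n\to r$. It follows that
$$\delta_n=O(V_n),\quad s_n^2=O(U_n+V_n),\quad\mathbb E[\omega_{n,k}]\le Cv_{n,k},\quad|\mathbb E[\zeta_{n,k}]|\le C(u_{n,k}+v_{n,k}).$$
Since $h_k^d\to0$, the sum in (4) is $o(C_n+V_n)+O(\Pi_n)$. Moreover, $\delta_ns_n=O(V_n\sqrt{U_n})+o(V_n)$. Lastly, $V_n\ge c(\sum_kv_{n,k})^2/n$, so $\varepsilon_n=o(V_n)$. Now (4) gives (6).

**Variance of $r_{\varphi_n}$.** By Lemma 6.3, (19) and $2C_n\le U_n+V_n$,
$$s_n^2=\frac{R(\mathbf K)}f\big(r_{\varphi^2}U_n-2r^2C_n+r^2V_n\big)+o(U_n+V_n)+O(Q_n^2+\Pi_n^2).$$
The difference $s_n^2-\tau_n^2$ is at most $C\sum(u_{n,k}^2+v_{n,k}^2)$, which is absorbed in the same remainders. By (5), $Var[r_n]=\tau_n^2+o(U_n+V_n)$. This proves (7). $\square$

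*Proof. (Corollary 3.1)* Assumption $(A_4)$ holds. We use a lemma of [12], whose short proof we recall. Let $c_n\to0$, with $c_n\in(0,1)$ for $n\ge2$ and $(nc_n)^{-1}\to\xi<\infty$. Put $P_n=\prod_{j=2}^n(1-c_j)$. If $(y_n)\in\mathcal{GS}(y^*)$ and $m-y^*\xi>0$, then
$$y_nP_n^m\sum_kP_k^{-m}\frac{c_k}{y_k}\to\frac1{m-y^*\xi},\qquad y_nP_n^m\to0.$$
Indeed, the first expression satisfies $x_n=(1-(m-y^*\xi+o(1))c_n)x_{n-1}+c_n$, the second satisfies the corresponding homogeneous recursion, and $\sum c_n=\infty$.

Apply this with $c_n=\beta_n$ and with $c_n=\gamma_n$, taking $(m,y_n)=(1,h_n^{-2})$ and $(2,h_n^d/c_n)$. Since $\xi_\beta=0$ unless $\beta=1$, and likewise for $\xi_\alpha$, we get
$$A_n\sim\frac{h_n^2}{1-2a\xi_\beta},\quad B_n\sim\frac{h_n^2}{1-2a\xi_\alpha},\quad U_n\sim\frac{\beta_n^2h_n^{-d}}{2\beta_n-\ell_n},\quad V_n\sim\frac{\gamma_n^2h_n^{-d}}{2\gamma_n-\ell_n},$$
together with $Q_n+\Pi_n=o(h_n^2)$, $Q_n^2=o(U_n)$ and $\Pi_n^2=o(V_n)$.

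Next take $c_n=\beta_n+\gamma_n-\beta_n\gamma_n$, $m=1$ and
$$y_n=h_n^d(\beta_n^{-1}+\gamma_n^{-1}-1)\in\mathcal{GS}(\max(\alpha,\beta)-ad).$$
Here $\xi=0$ unless $\alpha=\beta=1$. We obtain $C_n\sim\beta_n\gamma_nh_n^{-d}/(\beta_n+\gamma_n-\ell_n)$.

In particular, $U_n\to0$ and $C_n=O(V_n)$. Substitution in (6) and (7) gives (8) and (9). $\square$

*Proof. (Theorem 3.3)* We use two facts on the differentiation of measures; see Devroye (1981) [4]. For $g\in L^1(\mu)$ and $\mu$-almost every $x$, the balls $B(x,h)$ satisfy, as $h\to0$,
$$\int_{B(x,h)}|g-g(x)|\,d\mu=o\big(\mu(B(x,h))\big),\qquad\liminf h^{-d}\mu(B(x,h))>0.$$
Let $g_j(z)=\mathbb E[\varphi(Y)^2\mathbf 1_{\{|\varphi(Y)|>j\}}\mid X=z]$ for integers $j\ge1$. Almost every $x$ satisfies these two properties for $r$, $r_{\varphi^2}$ and all the $g_j$, as well as $g_j(x)\to0$. Fix such a point with $\sigma^2(x)>0$, and put $\pi=\mu(\{x\})<1$.

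**Local averages.** The kernel is bounded below near the origin. Thus $\mathbb E[W_k]\ge c$ and $\mathbb E[W_k^2]\ge ch_k^{-d}$ for large $k$, and Lemma 6.3 applies. As in Greblicki *et al.* (1984) [8], each of the above functions $g$ satisfies
$$\mathbb E\big[W_k^i|g(X_k)-g(x)|\big]=o(\mathbb E[W_k^i])\qquad(i=1,2).\tag{20}$$
Inside a small fixed ball $B(x,\eta)$, this follows by integrating over the level sets of the kernel, which are balls centred at $x$. Outside that ball, $W_k\to0$ uniformly, because monotonicity and integrability imply $|z|^d\mathbf K(z)\to0$ at infinity.

We also have
$$(\mathbb E[W_k])^2/\mathbb E[W_k^2]\to\pi.\tag{21}$$
If $\pi>0$, this follows from $h_k^{id}\,\mathbb E[W_k^i]\to\mathbf K(0)^i\pi$. If $\pi=0$, use $\mathbb E[W_k]\le(\mathbb E[W_k^2]\,\mu(B(x,\eta)))^{1/2}+o(1)$ and let $\eta\to0$.

**Variance.** Set
$$\zeta_k^*=W_k\big(u_{n,k}\varphi(Y_k)-\rho_nv_{n,k}\big),\qquad D_n=\sum_k\mathbb E[W_k^2](u_{n,k}^2+\rho_n^2v_{n,k}^2).$$
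By (10), $D_n\ge c(U_n+\rho_n^2V_n)$ for large $n$, and
$$\max_{k\le n}h_k^{-2d}(u_{n,k}^2+\rho_n^2v_{n,k}^2)=o(D_n).\tag{22}$$
Any fixed number of initial terms is therefore negligible. By (20) and (21), $\sum\mathbb E[\zeta_k^{*2}]=O(D_n)$ and
$$\sum_kVar[\zeta_k^*]=\sum_k\mathbb E[W_k^2]\big(\sigma^2u_{n,k}^2+(1-\pi)(ru_{n,k}-\rho_nv_{n,k})^2\big)+o(D_n).$$
The quadratic form in $(u_{n,k},\rho_nv_{n,k})$ is positive definite, so this sum has the exact order $D_n$.

Lemma 6.3 gives $\mathbb E[f_n]\,\zeta_{n,k}=(1+o(1))\zeta_k^*$ uniformly. Hence $\tau_n^2$ is equivalent to the right side of (11), and $s_n=O(\tau_n)$. Since $D_n\ge cU_n\ge c/n$ and $\mathbb E[f_n]\le n\iota_n$, we also have $\tau_n^2\ge cn^{-3}$. Theorem 3.1 now yields
$$\Big\|r_n-\rho_n-\sum_k\zeta_{n,k}\Big\|_2=o(\tau_n).\tag{23}$$
This proves (11) and the assertion on the mean.

**Normality.** Fix $\epsilon>0$ and $j\ge1$. By (22), for large $n$, the inequality $|\zeta_k^*|>\epsilon\sqrt{D_n}$ forces $|\varphi(Y_k)|>j$. So, by (20),
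$$\sum_k\mathbb E\big[\zeta_k^{*2}\mathbf 1_{\{|\zeta_k^*|>\epsilon\sqrt{D_n}\}}\big]\le2\sum_k(u_{n,k}^2+\rho_n^2v_{n,k}^2)\,\mathbb E[W_k^2g_j(X_k)]=(2g_j(x)+o(1))D_n.$$
Letting $j\to\infty$ gives Lindeberg's condition for $\zeta_{n,k}/\tau_n$. It implies $\max_k|\mathbb E[\zeta_{n,k}]|=o(\tau_n)$, so it also holds after centring. Lindeberg's theorem and (23) give the normal limit.

**Condition (10).** For the sequences of Corollary 3.1, the inequality $U_n\ge(Q_n/Q_k)^2U_k$ gives
$$u_{n,k}^2h_k^{-2d}/U_n\le\beta_k^2h_k^{-2d}/U_k=O(\beta_kh_k^{-d}),$$
which is small for large $k$. For fixed $k$, use $Q_n^2=o(U_n)$. The same argument applies to $v_{n,k}$. $\square$

*Proof. (Theorem 3.4)* Here $u_{n,k}=v_{n,k}=1/n$. For $\kappa>0$, put $t_k=1/(n\kappa h_k^d)$. For $g\in\{1,r,r^2,r_{\varphi^2}\}$, the function $gf$ is bounded, and continuous at $x$. Polar coordinates give
$$\mathbb E\Big[\Big(\frac{W_k}{n\kappa+W_k}\Big)^ig(X_k)\Big]=c_dh_k^dJ_i(t_k)\big(g(x)f(x)+o(1)\big).\tag{24}$$
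The term $o(1)$ is bounded and tends to zero as $k\to\infty$, uniformly in $n$ and $\kappa$, and
$$J_i(t)=\int_0^1\Big(\frac t{t+y^{1/p}}\Big)^idy=pt^p\int_0^{1/t}\frac{z^{p-1}}{(1+z)^i}\,dz.$$
As $t\to0$,
$$J_1(t)\sim\begin{cases}pt/(p-1),&p>1,\\t\ln(1/t),&p=1,\end{cases}\qquad J_2(t)\sim\begin{cases}\Gamma(1+p)\Gamma(2-p)\,t^p,&p<2,\\2t^2\ln(1/t),&p=2.\end{cases}$$

Let $\kappa_n^*=c_df(x)p/(p-1)$ if $p>1$, and $\kappa_n^*=c_df(x)\ln\nu_n$ if $p=1$. For $\kappa$ of the order of $\kappa_n^*$, we have $\max_{k\le n}t_k\to0$ and
$$\ln(1/t_k)=(1+o(1))\ln\nu_n+ad\ln(n/k).$$
Any fixed number of initial terms is negligible in the sums of (24) over $k$. At $\kappa=c\kappa_n^*$, the sum in (2) therefore tends to $1/c$, for each $c>0$. By monotonicity, $\kappa_n\sim\kappa_n^*$.

Now sum (24) with $i=2$ and $g=1$, using
$$\sum_kh_k^{d(1-p)}\sim\frac{nh_n^{d(1-p)}}{1+ad(p-1)}.$$
This shows that $\delta_n$ is equivalent to the right side of (12). In particular, $(A_2)$ and $(A_3)$ hold.

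The other choices of $g$ give $\rho_n\to r(x)$, $s_n^2\sim\sigma^2(x)\delta_n$ and
$$s_n^2-\tau_n^2\le\sum_k\mathbb E[\omega_{n,k}^2(r(X_k)-\rho_n)^2]=o(\delta_n).$$
Theorem 3.1 completes the proof. $\square$

*Proof. (Proposition 4.1)* Apply Lemma 6.1 with $Z_k=\varphi(Y_k)$. By convexity, $\mathbb E[r_n^2\mid X_1,\dots,X_n]\le\sigma_1^2$ and $|\rho_n|\le\sigma_1$. Also, $s_n^2\le4\sigma_1^2\delta_n$ and $\delta_n\le1$. The event $G$ depends only on the design, so (15) gives
$$\|\Delta\mathbf 1_{G^c}\|_2\le2\sigma_1e^{-1/(16\delta_n)}+\sqrt{30}\,s_ne^{-1/(48\delta_n)}\le13\sigma_1e^{-1/(48\delta_n)}.$$
With (13), this proves the first assertion, and the upper bound on the variance follows.

Conditioning on the design gives $Var[r_n]\ge\sigma_0^2\sum_k\mathbb E[w_k^2]$. By (18), independence and Jensen's inequality,
$$\mathbb E[w_k^2]\ge\mathbb E[\omega_k^2]\prod_{j\ne k}(1-m_j)^2.$$
If all $m_j\le1/2$, then $1-m_j\ge4^{-m_j}$, and $\sum_k\mathbb E[w_k^2]\ge\delta_n/16$. If some $m_k>1/2$, then $\prod_{j\ne k}(1-m_j)\ge m_k$, and $\mathbb E[w_k^2]\ge m_k^4\ge1/16\ge\delta_n/16$. $\square$
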